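# A GENERALISED QUASI-VARIATIONAL INEQUALITY WITH A GRADIENT CONSTRAINT THAT IS ONLY MEASURABLE IN THE UNKNOWN

Claude

*Autonomous unpublished manuscript*

49J40, 35J87, 35K86

We study scalar quasi-variational inequalities with the constraint $\nabla v(x)\in C(x,u(x))$, where $u$ is the unknown and the convex sets $C(x,s)$ lie between two fixed balls centred at the origin. If $C$ is uniformly continuous in $x$ for each $s$, then no continuity or semicontinuity in $s$ is needed. Borel measurability gives existence for monotone operators in divergence form and, for suitably regular operators and data, for the evolution problem. For first order evolution problems, Lipschitz dependence on $x$ also gives uniqueness. By contrast, in dimension at least two there may be no solution when $C$ is measurable in $x$ and smooth in $s$.

## 1. Introduction

Let $X$ be a convex subset of a normed space $V$, and let $\Gamma:X\to2^X$ and $\Phi:X\to2^{V^*}$ be multifunctions. A *solution* of the generalised quasi-variational inequality $\mathrm{GQVI}(X,\Gamma,\Phi)$ is a point $u\in X$ such that, for some $z\in\Phi(u)$,
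$$u\in\Gamma(u)\quad\text{and}\quad\langle z,u-v\rangle\leqslant0\quad\text{for all}\quad v\in\Gamma(u).$$
The existence theorem of Chan and Pang [**4**] requires $\Gamma$ to be both lower and upper semicontinuous. Cubiotti and Yuan replaced the second requirement by a condition on the fixed point set
$$H=\{u\in X:u\in\Gamma(u)\}.$$
The following is a special case of their result.

**Theorem 1.1.** [**5**, Theorem 3.2]. *Let $X\subseteq\mathbf R^n$ be nonempty, compact and convex, and let $\Phi$ be upper semicontinuous with nonempty compact convex values. If $\Gamma$ is lower semicontinuous with nonempty convex values and $H$ is closed, then $\mathrm{GQVI}(X,\Gamma,\Phi)$ has a solution.*

This suggests looking for problems in which $H$ is closed for a structural reason, although the graph of $\Gamma$ is not. Problems with gradient constraints, which arise in superconductivity, elastoplasticity and the growth of sandpiles [**13**], are of this kind.

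From now on, $\Omega\subseteq\mathbf R^n$ is nonempty, bounded and open, $1<p<\infty$, $V=W_0^{1,p}(\Omega)$ and $0<r\leqslant R$. We write $B_r$ for the closed ball of radius $r$ about the origin. Let $\mathcal C$ be the family of closed convex sets $D$ with $B_r\subseteq D\subseteq B_R$, with the Hausdorff distance $h$. Let $\mathrm{Lip}_0$ be the space of Lipschitz functions on $\mathbf R^n$ which vanish outside $\Omega$. Given a Borel map $C:\Omega\times\mathbf R\to\mathcal C$, we put
$$X=\{v\in\mathrm{Lip}_0:|\nabla v|\leqslant R\text{ a.e.}\},\qquad\Gamma(u)=\{v\in X:\nabla v(x)\in C(x,u(x))\text{ a.e. in }\Omega\}.$$
The usual constraint $|\nabla v|\leqslant G(x,u)$ corresponds to $C=B_G$. We also put
$$Au=-\operatorname{div}a(x,u,\nabla u),$$
where the field $a(x,s,\xi)$ is measurable in $x$, continuous in $(s,\xi)$, monotone in $\xi$, and bounded when $(s,\xi)$ is bounded. The $p$-Laplacian is included, and so is $a=0$.

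The basic existence result goes back to Kunze and Rodrigues [**8**]. In our setting it reads as follows.

**Theorem 1.2.** (See [**13**, Theorem 6].) *Let $\Omega$ have Lipschitz boundary, let $A=-\Delta_p$ and $f\in V^*$. If $C=B_G$ and $G(x,s)$ is continuous in $s$, uniformly with respect to $x$, then $\mathrm{GQVI}(X,\Gamma,A-f)$ has a solution.*

Continuous dependence on the unknown is also assumed in the evolution theory [**2, 10, 11, 12**] and, as Mosco continuity, in the abstract theory of [**7**]. In [**3**] it is obtained by regularising the constraint. Without it, $\Gamma$ may be neither upper nor lower semicontinuous (Remark 3.6). So even an infinite dimensional version of Theorem 1.1 would not settle the following question.

**Problem A.** Can continuity with respect to the unknown be removed from Theorem 1.2, and from the corresponding evolution problem?

We shall see that it can be removed altogether. Fix a bounded open interval $I$ containing $[-M,M]$, where $M=\max_{v\in X}\|v\|_\infty$. Call a compact set $S\subseteq I$ a *Lusin set* if the maps $C(x,\cdot)|_S$, $x\in\Omega$, are equicontinuous. Our assumption is:

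**(L)** *there are Lusin sets $S$ for which the measure $|I\setminus S|$ is arbitrarily small.*

This holds under the hypothesis of Theorem 1.2. It also holds for *every* Borel map $C$ such that $C(\cdot,s)$ is uniformly continuous for each $s$, with a modulus which may depend on $s$ (Proposition 2.1).

**Theorem 1.3.** *Assume (L); for instance, let $C(\cdot,s)$ be uniformly continuous for each $s$. Then $\mathrm{GQVI}(X,\Gamma,A-f)$ has a solution for every $f\in V^*$.*

The constraint is not relaxed at its discontinuities: the same set $C(x,u(x))$ restricts the solution and the test functions.

By a *solution of the evolution problem* with source $f\in L^1(0,T;L^1(\Omega))$ we mean a map $u:[0,T]\to H$, Lipschitz for the norm of $L^1(\Omega)$, such that for almost every $t$
$$\langle u'(t)+Au(t)-f(t),u(t)-v\rangle\leqslant0\quad\text{for all}\quad v\in\Gamma(u(t)).$$
Here $u'(t)$ is a finite measure on $\Omega$ (see Section 2).

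**Theorem 1.4.** *Let $a$ be Lipschitz in $s$, uniformly for $x\in\Omega$ and bounded $(s,\xi)$.*

(a) *Assume (L). Let $f\in W^{1,1}(0,T;L^1(\Omega))$, and let $u_0\in H$ be such that $Au_0$ is a finite measure. Then the evolution problem has a solution with $u(0)=u_0$.*

(b) *Assume that $C$ is Lipschitz in $x$, uniformly in $s$, and that $a=a(x,s)$ is independent of $\xi$ and Lipschitz on $\Omega\times I$. Then any two solutions $u,\widehat u$, with sources $f,\widehat f$, satisfy*
$$\|(u-\widehat u)^+(t)\|_{L^1}\leqslant\|(u-\widehat u)^+(0)\|_{L^1}+\int_0^t\|(f-\widehat f)^+(\tau)\|_{L^1}\,d\tau.$$
*In particular, a solution is determined by its source and its initial value.*

Part (b) covers the scalar critical state model ($a=0$) with any Borel critical current $G(u)$ lying between two positive constants.

Thus regularity in $x$ alone is enough. Regularity in the unknown alone is not.

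**Theorem 1.5.** *Let $\Omega$ be the unit ball of $\mathbf R^n$, $n\geqslant2$. There is a Borel function $G$, with $1\leqslant G\leqslant2$ and $G(x,\cdot)\in C^\infty(\mathbf R)$ for every $x$, such that for $C=B_G$ and all large constants $f$ the problem $\mathrm{GQVI}(X,\Gamma,-\Delta-f)$ has no solution.*

In particular, the Carathéodory condition in [**13**, Example 4] has to be supplemented by uniformity in $x$.

Two earlier ideas enter the existence proof. From [**5**] we take the scheme of gluing improving directions on $H$ to feasible points off $H$. The device of discarding a small set of levels of the unknown comes from the semicontinuity theory of integrals $\int F(u,\nabla u)$ with $F$ measurable in $u$ [**6, 1**]. The new step is Lemma 3.2. It recovers the missing lower semicontinuity by replacing the directions $v-u$ with directions $w-\beta(u)$, where $\beta$ is an increasing change of the scale of levels.

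## 2. Preliminaries

Let $C_0(\Omega)$ be the space of continuous functions vanishing outside $\Omega$, with the supremum norm. We give $X$ the induced topology. Then $X$ is compact, and convergence in $X$ is equivalent both to weak convergence in $V$ and to convergence in $L^1(\Omega)$. For a Borel set $E\subseteq\mathbf R$, put $P_E(s)=\int_0^s1_E$. We use the following facts.

(a) If $D,D'\in\mathcal C$, then $D\subseteq(1+h(D,D')/r)D'$. Also, $\alpha D\subseteq\alpha D+\alpha'D=(\alpha+\alpha')D$ for $\alpha,\alpha'\geqslant0$.

(b) Let $u$ be Lipschitz. Then $\nabla u=0$ almost everywhere on the inverse image of a null set. If $b$ is bounded and Borel and $\beta(s)=\int_0^sb$, then $\nabla\beta(u)=b(u)\nabla u$ almost everywhere (see [**9**]).

(c) For fixed $u\in X$, we have $\|P_E(u)\|_V\to0$ as $|E|\to0$. Indeed, by (b) the finite measure $E\mapsto\int1_E(u)|\nabla u|^p\,dx$ is absolutely continuous.

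(d) A finite union of Lusin sets is a Lusin set. Hence (L) gives an increasing sequence of Lusin sets covering almost all of $I$.

(e) Let $\mathcal M=C_0(\Omega)^*$ be the space of finite signed measures on $\Omega$. If $p>n$, the closed balls of $\mathcal M$ are compact in the reflexive space $V^*$. A Lipschitz map $[0,T]\to L^1(\Omega)$ is therefore differentiable in $V^*$ almost everywhere, and at such points its difference quotients converge weakly$^*$ in $\mathcal M$. The evolution problem does not depend on $p$, and we take $p>n$ when treating it.

**Proposition 2.1.** *If $C(\cdot,s)$ is uniformly continuous for each $s$, then (L) holds.*

PROOF: The map $s\mapsto C(\cdot,s)$ takes its values in the separable metric space of continuous maps $\overline\Omega\to\mathcal C$. Its distance from a fixed element is a supremum over a countable dense subset of $\Omega$, so the map is Borel. Now apply Lusin's theorem. ∎

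Let $C_k:\Omega\times\mathbf R\to\mathcal C$ be Borel maps, with associated multifunctions $\Gamma_k$. We write $C_k\to C$ if there are Lusin sets $S$ for $C$, with $|I\setminus S|$ arbitrarily small, each of which has the following two properties:
$$C\subseteq(1+\delta_k)C_k\text{ on }\Omega\times S,\text{ for some sequence }\delta_k\to0;\tag{1}$$
$$C_k(x,\cdot)\to C(x,\cdot)\text{ uniformly on }S,\text{ for each }x\in\Omega.\tag{2}$$

**Proposition 2.2.** *If $C_k\to C$, $u_k\in\Gamma_k(u_k)$ and $u_k\to u$, then $u\in\Gamma(u)$. In particular, (L) implies that $H$ is closed.*

PROOF: Let $S$ be a Lusin set satisfying (2). The functions $\xi_k=\nabla P_S(u_k)=1_S(u_k)\nabla u_k$ converge weakly to $1_S(u)\nabla u$. For almost every $x$,
$$\operatorname{dist}\big(\xi_k(x),C(x,u(x))\big)\to0.$$
Indeed, $\xi_k(x)=0$ when $u_k(x)\notin S$. If $u_k(x)\in S$ for infinitely many $k$, then $u(x)\in S$, and along these indices we use (2) and the continuity of $C(x,\cdot)|_S$.

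The functional $\xi\mapsto\int_\Omega\operatorname{dist}(\xi,C(x,u))\,dx$ is convex and continuous on $L^p$, hence weakly lower semicontinuous. By dominated convergence, it follows that $\nabla u\in C(x,u)$ almost everywhere on $\{u\in S\}$. Countably many such sets $S$ cover almost all of $I$, so (b) gives $u\in\Gamma(u)$. For the last assertion take $C_k=C$. ∎

We call $\Phi:X\to2^{V^*}$ *admissible* if:

(i) $\Phi(X)$ is bounded, and each $\Phi(u)$ is nonempty, closed and convex;

(ii) whenever $u_k\to u$, $z_k\in\Phi(u_k)$ and $\limsup\langle z_k,u_k-u\rangle\leqslant0$, one has
$$\liminf\langle z_k,u_k-v\rangle\geqslant\min_{z\in\Phi(u)}\langle z,u-v\rangle\quad\text{for all}\quad v\in X;$$

(iii) for each $\eta>0$ there is $\varepsilon>0$ such that $\langle z,P_E(u)\rangle\geqslant-\eta$ whenever $u\in X$, $z\in\Phi(u)$ and $|E|<\varepsilon$.

Condition (ii) is the usual pseudomonotonicity.

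**Proposition 2.3.** *If $F:X\to2^{V^*}$ has nonempty convex values and a graph which is compact in $X\times V^*$, then $A+F$ is admissible.*

PROOF: Condition (i) is clear. If $y_k\in F(u_k)$ and $u_k\to u$, then $\langle y_k,u_k-u\rangle\to0$ and all cluster points of $(y_k)$ lie in $F(u)$. It is therefore enough to check (ii) for $A$, which we do by Minty's argument. Let $w=u+t(v-u)$, with $0<t<1$. Monotonicity gives
$$(1-t)\langle Au_k,u_k-u\rangle+t\langle Au_k,u_k-v\rangle\geqslant\int_\Omega a(x,u_k,\nabla w)\cdot\nabla(u_k-w).$$
The right side tends to $t\int_\Omega a(x,u,\nabla w)\cdot\nabla(u-v)$. Take lower limits, divide by $t$, and let $t\to0$.

For $y\in F(u)$, monotonicity also gives
$$\langle Au+y,P_E(u)\rangle\geqslant\langle y-\operatorname{div}a(x,u,0),P_E(u)\rangle.$$
The functionals on the right range over a compact subset of $V^*$, while $P_E(u)\in X$ and $\|P_E(u)\|_\infty\leqslant|E|$. This proves (iii). ∎

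## 3. Results

In view of Propositions 2.1 and 2.3, Theorem 1.3 is contained in the next result.

**Theorem 3.1.** *If (L) holds and $\Phi$ is admissible, then $\mathrm{GQVI}(X,\Gamma,\Phi)$ has a solution.*

We begin by showing that a fixed point which is not a solution has an improving direction that survives perturbation.

**Lemma 3.2.** *Let $\Phi$ be admissible, and let $u\in H$ not be a solution. Let $S$ be a Lusin set with $|I\setminus S|$ sufficiently small. Then there are numbers $\eta,\delta>0$, a function $w\in\mathrm{Lip}_0$, a bounded Borel function $b\geqslant1$ with primitive $\beta(s)=\int_0^sb$, and an open neighbourhood $U$ of $u$ in $C_0(\Omega)$, such that*
$$\langle z,\beta(y)-w\rangle\geqslant\eta\quad\text{for all}\quad y\in U\cap X,\ z\in\Phi(y),\tag{3}$$
*and*
$$\nabla w\in b(y)\,C'(x,y)\text{ a.e.}\quad\text{for all}\quad y\in U.\tag{4}$$
*Here $C':\Omega\times\mathbf R\to\mathcal C$ is any Borel map with $C\subseteq(1+\delta)C'$ on $\Omega\times S$; in particular, one may take $C'=C$.*

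PROOF: Put $m(y,\varphi)=\min_{z\in\Phi(y)}\langle z,\varphi\rangle$. Lower limits as $y\to u$ are taken in $X$, with $y=u$ allowed. Condition (ii), with $v=u$, implies
$$\liminf_{y\to u}m(y,y-u)\geqslant0.\tag{5}$$
The set $\Phi(u)$ is weakly compact and convex, and $u$ is not a solution. By the minimax theorem, there is $v_0\in\Gamma(u)$ with $m(u,u-v_0)>0$.

We claim that one of the points $v_k=u+(v_0-u)/k$ of $\Gamma(u)$ satisfies $\liminf_{y\to u}m(y,y-v_k)>0$. If not, using (5) we can choose $y_k\to u$ and $z_k\in\Phi(y_k)$ such that $\langle z_k,y_k-u\rangle\geqslant-k^{-2}$ and
$$\Big(1-\frac1k\Big)\langle z_k,y_k-u\rangle+\frac1k\langle z_k,y_k-v_0\rangle\leqslant\frac1{k^2}.$$
Then $\langle z_k,y_k-u\rangle\to0$ and $\langle z_k,y_k-v_0\rangle\leqslant2/k$, which contradicts (ii). So we can fix $v\in\Gamma(u)$ and $\eta>0$, independent of $S$, with
$$\liminf_{y\to u}m(y,y-v)>5\eta.\tag{6}$$

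Put $E=I\setminus S$, $\kappa=R/r$, and
$$w=v+\kappa P_S(u),\qquad b=(1+\kappa)\big((1+\delta)^2+\kappa1_E\big).$$
Since $P_S(u)=u-P_E(u)$, we have
$$\beta(y)-w=(y-v)+\kappa(y-u)+\kappa(1+\kappa)P_E(y)+\kappa P_E(u)+(1+\kappa)(2\delta+\delta^2)y.$$
Apply $z\in\Phi(y)$ to these five terms. For $y$ near $u$, the first gives at least $5\eta$ by (6), and the second at least $-\eta$ by (5). If $|E|$ is small, the third gives at least $-\eta$ by (iii), and so does the fourth by (i) and (c). If $\delta$ is small, the fifth gives at least $-\eta$ by (i). This proves (3).

Now shrink $U$ so that its members take their values in $I$, and so that for $y\in U$
$$C(x,u(x))\subseteq(1+\delta)C(x,y(x))\quad\text{whenever}\quad u(x),y(x)\in S.$$
This is possible by (a), because $S$ is a Lusin set. At almost every $x$ one of the following cases occurs.

- If $u(x)\notin S$, then $\nabla w=\nabla v\in\kappa B_r$.
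- If $y(x)\notin S$, then $\nabla w\in(1+\kappa)\kappa B_r$ and $b(y(x))\geqslant(1+\kappa)\kappa$.
- If $u(x),y(x)\in S$, then $\nabla w\in(1+\kappa)C(x,u)\subseteq(1+\kappa)(1+\delta)^2C'(x,y)$.

Since $B_r\subseteq C'(x,y)$, each case gives (4). ∎

PROOF OF THEOREM 3.1: Suppose that there is no solution. The set $H$ contains $0$, and it is compact by Proposition 2.2. Cover it by finitely many neighbourhoods $U_1,\dots,U_q$ given by Lemma 3.2, with corresponding $w_i,b_i,\beta_i$. Add the open set $U_0=C_0(\Omega)\setminus H$, with $w_0=0$, $b_0=1$ and $\beta_0(s)=s$. Then (4), with $C'=C$, holds for $i=0$ as well. Let $\pi_0,\dots,\pi_q$ be a continuous partition of unity on $C_0(\Omega)$, with $\pi_i=0$ outside $U_i$.

For $\theta=(\theta_0,\dots,\theta_q)$ in the standard simplex, the function $\sum\theta_i\beta_i$ vanishes at $0$ and has derivative at least $1$. So the equation
$$\sum_i\theta_i\beta_i(y)=\sum_i\theta_iw_i\tag{7}$$
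defines a function $y=y_\theta\in\mathrm{Lip}_0$, and $\theta\mapsto y_\theta$ is continuous into $C_0(\Omega)$. Brouwer's theorem gives a point $\theta$ with $\theta_i=\pi_i(y_\theta)$ for all $i$. Write $y=y_\theta$. Then $y\in U_i$ whenever $\theta_i>0$. Differentiating (7) and using (4), we get
$$\Big(\sum_i\theta_ib_i(y)\Big)\nabla y=\sum_i\theta_i\nabla w_i\in\Big(\sum_i\theta_ib_i(y)\Big)C(x,y)\quad\text{a.e.}$$
Hence $y\in H$, and so $\theta_0=0$. For any $z\in\Phi(y)$, (7) and (3) now give
$$0=\sum_{i\geqslant1}\theta_i\langle z,\beta_i(y)-w_i\rangle>0,$$
a contradiction. ∎

We turn to the evolution problem. For $u\in H$, put
$$N(u)=\{\mu\in V^*:\langle\mu,v-u\rangle\leqslant0\text{ for all }v\in\Gamma(u)\},$$
and define $N_k$ from $\Gamma_k$ in the same way.

**Proposition 3.3.** *Let $C_k\to C$, $u_k\in\Gamma_k(u_k)$ and $\nu_k\in Au_k+N_k(u_k)$. If $u_k\to u$ in $X$ and $\nu_k\to\nu$ in $V^*$, then $u\in H$ and $\nu\in Au+N(u)$.*

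PROOF: We have $u\in H$ by Proposition 2.2. If the second assertion fails, apply Lemma 3.2 to $\Phi=A-\nu$, with a set $S$ satisfying (1). For large $k$, (4) holds with $y=u_k$ and $C'=C_k$. If $\sigma=1/\sup b$, the function $u_k+\sigma(w-\beta(u_k))$ has gradient
$$(1-\sigma b(u_k))\nabla u_k+\sigma\nabla w\in C_k(x,u_k),$$
so it belongs to $\Gamma_k(u_k)$. Thus $\langle Au_k-\nu_k,\beta(u_k)-w\rangle\leqslant0$. Since $\beta(u_k)-w$ is bounded in $V$, this contradicts (3) for large $k$. ∎

As in [**11, 12**], the time derivative will be estimated in $L^1$. The next lemma provides an estimate which does not depend on the modulus of continuity of the constraint.

**Lemma 3.4.** *Let $a$ be as in the first sentence of Theorem 1.4, and let $C$ be Lipschitz in $s$, uniformly in $x$. Let $u,\widehat u\in H$, and let $\nu\in Au+N(u)$ and $\widehat\nu\in A\widehat u+N(\widehat u)$ be finite measures. Then $\int\operatorname{sgn}(u-\widehat u)\,d(\nu-\widehat\nu)\geqslant0$.*

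PROOF: By (a), there is $\ell$ such that $C(x,s')\subseteq(1+\ell|s-s'|)C(x,s)$. We use a logarithmic cut-off, as in [**14**]. Given $\varepsilon>0$, choose an odd nondecreasing $C^1$ function $\zeta$ with $|t|\zeta'(t)\leqslant\varepsilon$ for all $t$ and $\zeta(t)=1$ for $t\geqslant\varepsilon$.

Put $\omega=u-\widehat u$. For small $\sigma>0$, the function $u-\sigma(\zeta(\omega)+\ell\varepsilon u)$ has gradient
$$(1-\sigma\zeta'(\omega)-\sigma\ell\varepsilon)\nabla u+\sigma\zeta'(\omega)\nabla\widehat u.$$
This lies in $C(x,u)$, because $\zeta'(\omega)\nabla\widehat u\in(\zeta'(\omega)+\ell\varepsilon)C(x,u)$. Hence $\langle\nu-Au,\zeta(\omega)+\ell\varepsilon u\rangle\geqslant0$. Exchanging $u$ and $\widehat u$ and adding, we obtain
$$\langle\nu-\widehat\nu,\zeta(\omega)\rangle\geqslant\langle Au-A\widehat u,\zeta(\omega)\rangle-O(\varepsilon).$$
By monotonicity and the Lipschitz condition on $a$, the first term on the right is at least $-c\int|\omega|\zeta'(\omega)|\nabla\omega|\,dx$ for a constant $c$. This is also $O(\varepsilon)$. Let $\varepsilon\to0$. ∎

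PROOF OF THEOREM 1.4(a): We first approximate the constraint, keeping $u_0$ feasible. Let $S_1\subseteq S_2\subseteq\cdots$ be nonempty Lusin sets as in (d). Divide $\overline I$ into finitely many closed intervals, so short that $h(C(x,s),C(x,s'))\leqslant1/k$ when $s,s'\in S_k$ lie in the same interval. Take as nodes the least and greatest points of $S_k$ in each interval which meets $S_k$.

Let $D_k(x,\cdot)$ agree with $C(x,\cdot)$ at the nodes, be affine (for Minkowski addition) between consecutive nodes, and be constant beyond the extreme ones. Then $h(D_k,C)\leqslant1/k$ on $\Omega\times S_k$. Choose a Borel representative of $\nabla u_0$ which lies in $C(x,u_0(x))$ everywhere, and put
$$C_k(x,s)=\operatorname{conv}\Big(D_k(x,s)\cup\big\{(1-k|s-u_0(x)|)^+\nabla u_0(x)\big\}\Big).$$
Each $C_k$ is Lipschitz in $s$, uniformly in $x$, and $u_0\in\Gamma_k(u_0)$.

Property (1) holds on each $S_j$, since $C_k\supseteq D_k$. The added point belongs to $C(x,u_0(x))$, and it is zero unless $|s-u_0(x)|<1/k$. If $u_0(x)\notin S_j$, it vanishes on $S_j$ for large $k$. If $u_0(x)\in S_j$, its distance from $C(x,s)$ tends to zero uniformly for $s\in S_j$. So (2) holds, and $C_k\to C$.

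Next we discretise time. Fix $k$, and put $\tau=T/k$ and $u^0=u_0$. By Theorem 3.1 and Proposition 2.3, we can find successively $u^i\in\Gamma_k(u^i)$, $1\leqslant i\leqslant k$, such that
$$\nu^i:=f(i\tau)-q^i\in Au^i+N_k(u^i),\qquad\text{where}\quad q^i=(u^i-u^{i-1})/\tau.$$
The inclusion also holds for $i=0$ if we put $q^0=f(0)-Au_0$. Lemma 3.4, applied to $u^i$ and $u^{i-1}$, gives
$$\|q^i\|_{\mathcal M}\leqslant\|q^{i-1}\|_{\mathcal M}+\|f(i\tau)-f((i-1)\tau)\|_{L^1}.$$
Hence all the $q^i$ and $\nu^i$ lie in a ball of $\mathcal M$ which does not depend on $k$.

Finally we pass to the limit. The piecewise affine interpolants of the $u^i$ take their values in $X$ and are equi-Lipschitz in $L^1(\Omega)$. Along a subsequence they converge uniformly to a map $u:[0,T]\to X$, Lipschitz in $L^1(\Omega)$, with $u(0)=u_0$. For $(i-1)\tau<t\leqslant i\tau$, put $u_k(t)=u^i$ and $\nu_k(t)=\nu^i$. Then $u_k(t)\to u(t)$ for every $t>0$, and $\nu_k\to f-u'$ weakly in $L^2(0,T;V^*)$.

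For fixed $t>0$, the sequence $(\nu_k(t))$ is relatively compact in $V^*$ by (e). By Proposition 3.3, $u(t)\in H$ and the distance of $\nu_k(t)$ from the closed convex set $Au(t)+N(u(t))$ tends to zero. By Mazur's lemma, suitable convex combinations of the tails of $(\nu_k)$ converge to $f-u'$ in $V^*$ for almost every $t$. Therefore $f(t)-u'(t)\in Au(t)+N(u(t))$ for almost every $t$, as required. ∎

For uniqueness, the test functions of Lemma 3.4 are no longer available. We construct others by treating the level $s$ as a time variable and estimating a distance, as one does for differential inclusions which are measurable in time and Lipschitz in space.

**Lemma 3.5.** *Let $C$ be Lipschitz in $x$, uniformly in $s$. If $u,\widehat u\in H$ and $\mu\in N(u)$ is a finite measure, then $\mu(\{u>\widehat u\})\geqslant0\geqslant\mu(\{u<\widehat u\})$.*

PROOF: It suffices to prove the first inequality. The second follows on replacing $u,\widehat u,\mu,C(x,s)$ by $-u,-\widehat u,-\mu,-C(x,-s)$.

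Condition (L) holds by Proposition 2.1. Choose $\ell$ with $C(x',s)\subseteq(1+\ell r|x-x'|)C(x,s)$, and put
$$\rho(x,s)=\min_{y\in\mathbf R^n}\big\{r|x-y|+(s-\widehat u(y))^+\big\}.$$
This function is Lipschitz and nonnegative, and it is positive exactly when $s>\widehat u(x)$.

Let $s$ be a density point of a Lusin set $S$, and let $x\in\Omega$. Let $e$ belong to the polar of $C(x,s)$, that is, $e\cdot\xi\leqslant1$ for all $\xi\in C(x,s)$. Then $r|e|\leqslant1$. We claim that, as $t\downarrow0$,
$$\rho(x,s)\leqslant\rho(x+te,s+t)+t\ell\rho(x,s)+o(t).\tag{8}$$
We may assume that $s>\widehat u(x)$. Let $y$, depending on $t$, attain the minimum which defines $\rho(x+te,s+t)$. If $\widehat u(y)\leqslant s$, then
$$\rho(x,s)\leqslant r|x+te-y|+t+s-\widehat u(y)=\rho(x+te,s+t).$$

Suppose instead that $\widehat u(y)>s$. For small $t$ we have $y\neq x+te$. Hence $\widehat u(y)\leqslant s+t$, since otherwise moving $y$ towards $x+te$ would lower the minimum. Put $\lambda=1+\ell\rho(x,s)$ and $y'=y-te/\lambda$.

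On the ball of radius $2t/r$ about $y$ we have $\widehat u=s+O(t)$. Moreover, $r|x-y|\leqslant\rho(x,s)+O(t)$. So, almost everywhere on this ball,
$$\nabla P_S(\widehat u)\in(\lambda+o(1))\,C(x,s),$$
with $o(1)$ uniform on the ball. It follows that $P_S(\widehat u(y))-P_S(\widehat u(y'))\leqslant t+o(t)$. Since $s$ is a density point of $S$, we also get $\widehat u(y)-\widehat u(y')\leqslant t+o(t)$. Thus
$$(s-\widehat u(y'))^+\leqslant(s+t-\widehat u(y))^++o(t),\qquad r|x-y'|\leqslant r|x+te-y|+t(\lambda-1).$$
Adding these inequalities gives (8).

Put $\vartheta(x,s)=\exp(\ell s)\rho(x,s)$. By (8), $\vartheta(x+te,s+t)\geqslant\vartheta(x,s)-o(t)$. The function $\varphi(x)=\vartheta(x,u(x))$ belongs to $\mathrm{Lip}_0$, is nonnegative, and is positive exactly on $\{u>\widehat u\}$. Let $\Lambda>0$ be a Lipschitz constant for $\vartheta$ on $\mathbf R^n\times I$, so large that also $|\nabla\varphi|\leqslant\Lambda r$.

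Consider a point $x\in\Omega$ at which $u$ and $\varphi$ are differentiable, $\nabla u\in C(x,u)$, and $s=u(x)$ is a density point of a Lusin set. For $e$ in the polar of $C(x,s)$,
$$\varphi(x+te)\geqslant\vartheta(x+te,s+t)-\Lambda t(1-e\cdot\nabla u)-o(t).$$
Hence $e\cdot(\nabla u-\nabla\varphi/\Lambda)\leqslant1$, and the bipolar theorem gives $\nabla u-\nabla\varphi/\Lambda\in C(x,u)$. At almost all other points $\nabla u=0$, by (b) and (d), and the same inclusion holds by the choice of $\Lambda$.

Consequently $u-\min(\varphi,1/k)/\Lambda\in\Gamma(u)$ for every $k$. So $\int\min(k\varphi,1)\,d\mu\geqslant0$, and it remains to let $k\to\infty$. ∎

PROOF OF THEOREM 1.4(b): Put $\omega=u-\widehat u$, $\zeta_k(s)=\min(ks^+,1)$ and $Z_k(s)=\int_0^s\zeta_k$. The map $\omega$ is Lipschitz into $L^1(\Omega)$ and continuous into $C_0(\Omega)$. By (e), the function $t\mapsto\int_\Omega Z_k(\omega(t))$ is Lipschitz, with derivative $\langle\omega',\zeta_k(\omega)\rangle$ almost everywhere. These derivatives are bounded uniformly in $k$ and $t$.

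Here $Au$ and $A\widehat u$ are bounded functions. So, for almost every $t$,
$$\mu=f-u'-Au\in N(u)\quad\text{and}\quad\widehat\mu=\widehat f-\widehat u'-A\widehat u\in N(\widehat u)$$
are finite measures. Also, for a constant $c$,
$$|\langle Au-A\widehat u,\zeta_k(\omega)\rangle|\leqslant c\int_{\{0<\omega<1/k\}}|\nabla\omega|\,dx\to0.$$
By Lemma 3.5,
$$\lim_k\langle\omega',\zeta_k(\omega)\rangle=\int_{\{\omega>0\}}(f-\widehat f)\,dx-\mu(\{\omega>0\})+\widehat\mu(\{\omega>0\})\leqslant\|(f-\widehat f)^+\|_{L^1}.$$
Integration in time and dominated convergence give the result. ∎

PROOF OF THEOREM 1.5: Take $r=1$ and $R=2$, and write $x=(x_1,x')$. Let $\gamma:\mathbf R\to[1,2]$ be smooth, with $\gamma=2$ on $(-\infty,2]$ and $\gamma=1$ on $[3,\infty)$. Put
$$G(x,s)=\gamma\Big(\frac{s-1+|x_1|}{|x'|}\Big)\quad\text{if }x'\neq0,\qquad G(x,s)=2\quad\text{if }x'=0.$$
Let $u\in H$, and put $\psi(t)=u(t,0)-1+|t|$ for $|t|\leqslant1$. If $\psi(t)>0$, then $G(x,u(x))=1$ almost everywhere near $(t,0)$, so $u$ is $1$-Lipschitz there. Thus $\psi$, while positive, cannot decrease as $t$ moves away from $0$. Since $\psi(\pm1)=0$, we conclude that $\psi\leqslant0$. It follows that $u(x)\leqslant1-|x_1|+2|x'|$ in $\Omega$. Hence $G(x,u(x))=2$ throughout $\Omega$, and $\Gamma(u)=X$.

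Suppose that $u$ is a solution, and test with $v=2(1-|x|)^+$. We get
$$f\int_\Omega(v-u)\leqslant\int_\Omega\nabla u\cdot\nabla(v-u)\leqslant8|\Omega|.$$
The function $v-u$ is nonnegative and $4$-Lipschitz, and $(v-u)(0)\geqslant1$. Its integral is therefore bounded below by a positive constant depending only on $n$. This is impossible for large $f$. ∎

**Remark 3.6.** (i) Under (L), both semicontinuity properties of $\Gamma$ may fail. Let $G=1+1_E(s)$, where $E$ and its complement are dense Borel sets. Put $d(x)=\operatorname{dist}(x,\mathbf R^n\setminus\Omega)$ and $u_c=\min(d,c)$, for $0<c<\max d$. If $c\in E$, then $2(d-c)^+\in\Gamma(u_c)$. If $c\notin E$, every member of $\Gamma(u_c)$ is locally $1$-Lipschitz on $\{d>c\}$. So $\Gamma$ is not lower semicontinuous at $u_c$ in the first case, and not upper semicontinuous in the second. On the other hand, closedness of $H$ alone does not give existence: in Theorem 1.5, $H$ is the closed set of all $u\in X$ with $u(t,0)\leqslant1-|t|$ for $|t|\leqslant1$.

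(ii) Condition (L) does not force continuity in either variable. By Lusin's theorem it holds for $G(x,s)=Q(\alpha(x),g(s))$, where $Q$ is continuous with values in $[r,R]$, and $\alpha,g$ are bounded Borel maps into Euclidean spaces. It does not cover the threshold of the sandpile model in [**3**], which jumps across the graph of a steep support.

(iii) For the Laplacian, the constraint may degenerate. Let $C$ satisfy (L), and let $g:\mathbf R\to[0,1]$ be Borel with $1/g$ locally integrable. Then the problem with operator $-\Delta-f$, $f\in H^{-1}(\Omega)$, and constraint $\nabla v\in g(u)C(x,u)$ has a solution.

To see this, we use a Kirchhoff substitution (compare [**2**]). Let $\Theta$ be the inverse of $s\mapsto\int_0^s1/g$, so that $\Theta'=g\circ\Theta$ almost everywhere. The map $C(x,\Theta(s))$ satisfies (L), because $\Theta(I)\subseteq I$ and $\Theta^{-1}$ is locally absolutely continuous. Take $p=2$ and $\Phi(y)=-\Delta\Theta(y)-f$. With $\Xi(s)=\int_0^s\sqrt{\Theta'}$, the expression
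$$\langle\Phi(y),y-v\rangle=\int_\Omega|\nabla\Xi(y)|^2-\int_\Omega\nabla\Theta(y)\cdot\nabla v-\langle f,y-v\rangle$$
is lower semicontinuous in $y\in X$. Also, $\langle\Phi(y),P_E(y)\rangle\geqslant-\langle f,P_E(y)\rangle$. So $\Phi$ is admissible, and Theorem 3.1 gives a solution $y$ for the constraint $C(x,\Theta(s))$.

Put $u=\Theta(y)$. Then $\nabla u=g(u)\nabla y\in g(u)C(x,u)$. If $v\in\mathrm{Lip}_0$ and $\nabla v\in g(u)C(x,u)$, then
$$\nabla(y+v-u)=(1-g(u))\nabla y+\nabla v\in C(x,u).$$
Testing with $y+v-u$ gives $\langle-\Delta u-f,u-v\rangle\leqslant0$.
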